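\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\RR}{\mathbb R}
\newcommand{\KK}{\mathbb K}
\newcommand{\OO}{\mathcal O}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ee}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pair}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\ld}{ld}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}

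\begin{document}
\title{\sffamily Smoothing with a learned metric: the optimal number of gradients\\ for composite minimization with a linear operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of $f(x)+g(x)+h(Mx)$, where the three functions are convex, $f$ is smooth and $g,h$ are proximable. Accelerated smoothing, primal-dual and sliding methods use $\OO(R\sqrt{L_f/\eps})$ gradients of $f$, where $R$ bounds the distance to a solution. We show that the Lipschitz constant $L_f$ can be replaced by the $k$-th entropy number $e_k(\Lambda)$ of any operator $\Lambda$ that bounds the curvature of $f$: as soon as $R^2e_k(\Lambda)/k^2\le\eps$, $\OO(k)$ values and gradients suffice. The function $f$ need not be quadratic, the method is deterministic and is not given $\Lambda$, and the other oracle counts keep their classical order. We prove a matching lower bound for every $\Lambda$. A second variant has the rate $R^2e_k(\Lambda)/k^2+RD\,e_k(M)/k$ in the number of calls to $f$, $h$ and $M$, where $D$ is a dual radius. The bounds cover objective value and infeasibility.
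\end{abstract}

\section{Introduction}
Many models in imaging and statistics combine a smooth data term, which is expensive to differentiate, with nonsmooth regularizers or constraints. We work in the setting of Nguyen, Fercoq and Cevher \cite{NFC}.

\begin{problem}\label{p1}
Given real Hilbert spaces $\HH,\GG$, a bounded linear map $M\colon\HH\to\GG$, a convex function $f\colon\HH\to\RR$ with $L_f$-Lipschitz gradient, and proper lower semicontinuous convex functions $g$ on $\HH$ and $h$ on $\GG$, solve
\begin{equation}
F^\star=\min_{x\in\HH}\{f(x)+g(x)+h(Mx)\}.
\end{equation}
We assume that a minimizer $x^\star$ lies within distance $R$ of the starting point $x^0$.
\end{problem}

The Lagrangian is $\mathcal L(x,y)=f(x)+g(x)+\Pair{Mx}{y}-h^*(y)$. Two cases are of particular interest. In the first, $h=\iota_\KK(\cdot-c)$ encodes a constraint $Mx-c\in\KK$, with $\KK$ closed and convex, and $D$ bounds the norm of a Lagrange multiplier. In the second, $h$ is $D$-Lipschitz.

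One line of attack is Nesterov's smoothing \cite{Nes05}, to which \cite{TFC} added a homotopy on the smoothing parameter. The main theorem of \cite{NFC} states that the linearized form of this method, after $k$ iterations, has an error of order
\[
\frac{(L_f+\norm M^2/\beta_0)R^2+\beta_0D^2}{k},
\]
with a corresponding $\OO(1/k)$ bound on the violation of equality constraints. Here $\beta_0$ is the initial smoothing parameter. Accelerated primal-dual methods improve this to $L_fR^2/k^2+\norm MRD/k$ \cite{CLO,DEST}; see \cite{CSR} for recent developments. They need
\begin{equation}\label{eq:K}
\OO(K_\eps)\ \text{iterations},\qquad K_\eps=1+R\sqrt{L_f/\eps}+\norm MRD/\eps,
\end{equation}
which is optimal over the class defined by $L_f$, $\norm M$, $R$ and $D$ \cite{OX}. Accelerated gradient sliding \cite{LO} keeps this count for $M$ and for the proximity operators, but uses only $\OO(1+R\sqrt{L_f/\eps})$ gradients.

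These bounds see only the largest curvature of $f$. A finer description is an operator $\Lambda$, with $0\preceq\Lambda\preceq L_f\Id$, such that
\begin{equation}\label{eq:Lambda}
(\forall x,x'\in\HH)\quad f(x')\le f(x)+\Pair{\nabla f(x)}{x'-x}+\tfrac12\Pair{\Lambda(x'-x)}{x'-x}.
\end{equation}
This is no extra assumption, since $\Lambda=L_f\Id$ is always allowed. However, when $f$ is a smooth loss composed with a data matrix $A$, a multiple of $A^*A$ can be used, and its eigenvalues often decay quickly.

Spectral decay has been exploited in several settings. For unconstrained quadratics it speeds up the conjugate gradient method \cite{AL}. Liu et al.\ \cite{LZXYF} treat quadratics and functions with a Lipschitz Hessian. Karmarkar, O'Carroll and Sidford \cite[Theorem~1.5]{KOS} solve bilinear games on Euclidean unit balls, with an explicitly known composite term, using $\OO((\norm M_{S_p}/\eps)^{p/(p+1)})$ matrix-vector products, where $S_p$ is the Schatten norm. Low dimension can be exploited by quasi-Newton or cutting-plane techniques \cite{JM,BL,AllDim}. A known low-dimensional block of variables can be handled by nesting an accelerated method inside a cutting-plane method, which multiplies the two costs \cite{Xu,GAG}. Finally, faster rates hold when a known feasible set is small relative to the norm in which regularity is measured \cite{Log,BGMM}. To our knowledge, the complexity under \eqref{eq:Lambda}, for a black-box $f$ and an unknown $\Lambda$, has not been determined.

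In this paper we determine it. With the entropy numbers $e_k$ of Definition~\ref{d:ent}, set
\begin{equation}\label{eq:kf}
k_f=\min\Big\{k\ge1:\frac{R^2e_k(\Lambda)}{k^2}\le\eps\Big\},\qquad
k_M=\min\Big\{k\ge1:\frac{RD\,e_k(M)}{k}\le\eps\Big\}.
\end{equation}
Theorem~\ref{t:main} solves Problem~\ref{p1} with $\OO(k_f)$ calls to $f$ and $\OO(K_\eps)$ calls to the other oracles. Theorem~\ref{t:low} shows that $k_f$ is optimal, up to an absolute factor, for every $\Lambda$. A second variant calls $f$, $h$ and $M$ only $\OO(k_f+k_M)$ times. Since $e_k(\Lambda)\le L_f$ and $e_k(M)\le\norm M$, these counts are never of larger order than those of \cite{LO} and \cite{CLO}, respectively. They can be much smaller. For instance, $k_f\le\lceil(R^2\tr\Lambda/\eps)^{1/3}\rceil$, and $k_f=\OO(r\log(1/\eps))$ when $\Lambda$ has rank $r$.

The improvement is in oracle complexity. Our method takes the accuracy as an input, uses function values, stores $\OO(k)$ vectors, and solves a convex program of size polynomial in $k$ at each iteration. We assume that this program is solved exactly.

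Section~\ref{s:pre} collects the tools. Section~\ref{s:main} contains the algorithms, their analysis and the lower bound, and Section~\ref{s:ex} works out examples.

\medskip\noindent{\bf Notation.}
Operators denoted $Q$, $B$, $W$, $\Lambda$ or $\Sigma$ are bounded, self-adjoint and positive semidefinite, and $\norm x_Q^2=\Pair{Qx}{x}$. The operators $\min(Q,t)$ and $\max(Q,t)$ are defined by functional calculus, and $vv^*$ is the map $x\mapsto\Pair vxv$. We write $\log_+=\max(\log,0)$. A \emph{call} to $f$ returns a value and a gradient. A call to $g$ or $h$ returns a value or a Euclidean proximal point of $g$ or $h^*$, and a call to $M$ applies $M$ or $M^*$. From now on, constants in $\OO(\cdot)$ are absolute.

\section{Preliminaries}\label{s:pre}
We need three ingredients: smoothing, a measure of spectral decay, and a rule for choosing a point in a polyhedron.

\begin{definition}[\cite{Nes05}]
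For $\beta>0$, set $h_\beta(z)=\max_{y\in\GG}\{\Pair zy-h^*(y)-\frac\beta2\norm y^2\}$.
\end{definition}
The function $h_\beta$ is convex, $h_\beta\le h$, and $\nabla h_\beta(z)=\prox_{h^*/\beta}(z/\beta)$ is $1/\beta$-Lipschitz. The weighted norms used in \cite{NFC} amount to a change of inner product on $\GG$.

\begin{definition}\label{d:ent}
Let $\lambda_j(Q)=\sup_{\dim E=j}\min_{x\in E,\norm x=1}\norm x_Q^2$, with $\lambda_j(Q)=0$ if $j>\dim\HH$. Set
\[
\ld(Q)=\sum_{j\ge1}\log_+\lambda_j(Q),\qquad
e_k(Q)=\sup_{n\ge1}\ \ee^{-k/n}\big(\lambda_1(Q)\cdots\lambda_n(Q)\big)^{1/n},
\]
and $e_k(M)=e_k((M^*M)^{1/2})$.
\end{definition}
For compact $Q$, the $\lambda_j(Q)$ are the eigenvalues. Up to an absolute factor, $e_k(Q)$ is then the least radius for which $\ee^k$ balls cover the image of the unit ball \cite{GKS}. This explains the name and will not be used. We do use the following form of the max-min principle: the eigenvalues of a compression of $Q$ to a finite-dimensional subspace are at most the $\lambda_j(Q)$, and the first $n$ of them can be brought simultaneously arbitrarily close to $\lambda_1(Q),\dots,\lambda_n(Q)$.

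\begin{lemma}\label{l:spec}
The following hold.
\begin{enumerate}
\item For $t>0$, $e_k(Q)\le t$ if and only if $\ld(Q/t)\le k$.
\item $\ld((Q_1+Q_2)/2)\le\ld(Q_1)+\ld(Q_2)$.
\item For every linear $Z\colon\RR^t\to\HH$, $\det(\Id+Z^*QZ)\le\ee^{\ld(Q)}\det(\Id+Z^*Z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Both conditions say that $\sum_{j\le n}\log(\lambda_j(Q)/t)\le k$ for all $n$.

For the other claims, compression reduces us to finite dimension. There $Q^\sharp=\max(Q,1)$ satisfies $Q^\sharp\succeq Q$, $Q^\sharp\succeq\Id$ and $\det Q^\sharp=\ee^{\ld(Q)}$.

(ii) We have $(Q_1+Q_2)/2\preceq\Id+(Q_1^\sharp-\Id)+(Q_2^\sharp-\Id)$, and $\det(\Id+X+Y)\le\det(\Id+X)\det(\Id+Y)$ for $X,Y\succeq0$.

(iii) With $S=(Q^\sharp)^{1/2}$, the left-hand side is at most $\det(\Id+SZZ^*S)\le\det(S^2+SZZ^*S)=\det Q^\sharp\det(\Id+Z^*Z)$.
\end{proof}

\begin{definition}\label{d:center}
Let $a_1,\dots,a_N$ be continuous affine functions on a Hilbert space, all positive at some common point. Let $E$ be a finite-dimensional subspace containing their gradients. Their \emph{value} is
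\begin{equation}\label{eq:V}
V=\max_{c\in E,\ \Sigma\succ0\text{ on }E}\Big\{\tfrac12\big(\log\det\Sigma-\tr(\Sigma-\Id)-\norm c^2\big)\ :\ \norm{\nabla a_i}_\Sigma\le a_i(c),\ 1\le i\le N\Big\},
\end{equation}
and their \emph{center} is the maximizing $c$. For $N=0$, both are zero.
\end{definition}
In the variables $(c,\Sigma^{1/2})$, this is a feasible convex program whose objective is strictly concave with compact superlevel sets. Hence the maximizer exists and is unique. Neither $V$ nor $c$ depends on $E$. Indeed, a feasible pair extends to a larger subspace by the identity. Conversely, projecting $c$ and compressing $\Sigma$ preserves feasibility and does not decrease the objective, by Fischer's determinant inequality and $\log t\le t-1$. In particular, the center lies in the span of the gradients.

The next lemma adapts the volume argument of the method of inscribed ellipsoids \cite{TKE} to the dimension-free potential \eqref{eq:V}.

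\begin{lemma}\label{l:cut}
Let $a_1,\dots,a_N$ have value $V$ and center $c$. Let $a$ be a nonconstant affine function with $a(c)=0$, and let $a_1,\dots,a_N,a$ have value $V'$. Then $V'\le V-\log(9/8)$.
\end{lemma}
\begin{proof}
Work in a common subspace $E$, and let $(c,\Sigma)$ and $(c',\Sigma')$ be the two maximizers. Put
\[
S=\Sigma^{1/2},\quad T=(S^{-1}\Sigma'S^{-1})^{1/2},\quad b=S^{-1}(c'-c),\quad c''=(c+c')/2,\quad m_i=S\nabla a_i .
\]
Then $a_i(c)\ge\norm{m_i}$, $a_i(c')\ge\norm{Tm_i}$ and $a_i(c')-a_i(c)=\Pair{m_i}b$. It follows that
\[
a_i(c'')\ge\big\|\tfrac12(\Id+T)m_i\big\|,\qquad
a_i(c'')^2=a_i(c)a_i(c')+\tfrac14\Pair{m_i}b^2\ge\Pair{m_i}{(T+\tfrac14bb^*)m_i}.
\]
So $(c'',\Sigma_1)$ and $(c'',\Sigma_2)$ are feasible for $a_1,\dots,a_N$, where
\[
\Sigma_1=\tfrac14S(\Id+T)^2S,\qquad\Sigma_2=S(T+\tfrac14bb^*)S .
\]
Since $T\preceq\frac14(\Id+T)^2\preceq\frac12(\Id+T^2)$, we have $\tr\Sigma_j\le\frac12(\tr\Sigma+\tr\Sigma')+\frac14\norm{c'-c}^2$ for $j=1,2$. Moreover, $\norm{c''}^2=\frac12(\norm c^2+\norm{c'}^2)-\frac14\norm{c'-c}^2$. Therefore
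\[
V\ge\frac{V+V'}2+\frac12\log\frac{\det\Sigma_j}{\det\Sigma\,\det T}\qquad(j=1,2).
\]
If $t$ is the least eigenvalue of $T$, this gives
\[
\ee^{V-V'}\ge\max\Big\{\frac{(1+t)^2}{4t},\ 1+\frac14\Pair b{T^{-1}b}\Big\}.
\]
Now let $m=S\nabla a\ne0$. Then $\Pair mb=a(c')\ge\norm{Tm}$, and the Cauchy--Schwarz inequality yields $\Pair b{T^{-1}b}\ge\norm{Tm}^2/\Pair m{Tm}\ge t$. The first term of the maximum is at least $9/8$ when $t\le1/2$, and the second is at least $9/8$ when $t\ge1/2$.
\end{proof}

\section{Main results}\label{s:main}
\subsection{Presentation of the algorithms}
The algorithms minimize a function
\[
\Psi=\varphi+\chi+g.
\]
Here $\varphi\colon\HH\to\RR$ is convex and continuous, and its oracle returns $\varphi(x)$ and a subgradient $\varphi'(x)$. The function $\chi$ is convex with an $L_\chi$-Lipschitz gradient. Our aim is to call $\varphi$ rarely. We write
\[
\Delta_\varphi(x',x)=\varphi(x')-\varphi(x)-\Pair{\varphi'(x)}{x'-x}\ge0 .
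\]
For Problem~\ref{p1} we take $\beta=\eps/D^2$ and one of two splittings:
\[
\text{Variant A: }\ \varphi=f,\ \ \chi=h_\beta\circ M,\ \ L_\chi=\norm M^2/\beta;\qquad
\text{Variant B: }\ \varphi=f+h_\beta\circ M,\ \ \chi=0,\ \ L_\chi=0 .
\]

Algorithm~\ref{a:in} approximates a proximal gradient step in a metric $W$, using only the Euclidean proximity operator of $g$. It is Tseng's accelerated method \cite{Tseng} with the gradient of $\varphi$ frozen, as in gradient sliding \cite{LO}.

\begin{algorithm}[ht]
\caption{Sliding step}\label{a:in}
\begin{algorithmic}[1]
\STATE Inputs: $\hat x\in\HH$, $\ell\ge1$, and $W$ with $\Id\preceq W\preceq\ell\,\Id$.
\STATE $L=\ell+L_\chi$, \ $J=\lceil2\sqrt L\rceil$, \ $x_0=z_0=\hat x$
\FOR{$j=1,\dots,J$}
\STATE $\alpha_j=j/(2L)$, \ $\theta_j=2/(j+1)$, \ $y_j=(1-\theta_j)x_{j-1}+\theta_jz_{j-1}$
\STATE $p_j=\varphi'(\hat x)+W(y_j-\hat x)+\nabla\chi(y_j)$
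\STATE $z_j=\prox_{\alpha_jg}(z_{j-1}-\alpha_jp_j)$, \ $s_j=(z_{j-1}-z_j)/\alpha_j-p_j$
\STATE $x_j=(1-\theta_j)x_{j-1}+\theta_jz_j$
\ENDFOR
\RETURN $x^+=x_J$ and $n=\varphi'(\hat x)+\sum_{j=1}^J\frac{2j}{J(J+1)}\big(\nabla\chi(y_j)+s_j\big)$
\end{algorithmic}
\end{algorithm}

The main method is Algorithm~\ref{a:out}. It maintains a record point $\bar x$, a metric $B$, and a list of cuts, which are affine functions of $(x,\sigma)\in\HH\times\ell^2$. It queries $\varphi$ between $\bar x$ and the center of the cuts. Each iteration then enlarges the metric, improves the record by a definite amount, or adds a cut.

\begin{algorithm}[ht]
\caption{Accelerated localization with a learned metric}\label{a:out}
\begin{algorithmic}[1]
\STATE Input: $k\in\{1,2,4,\dots\}$. Set $\bar x=0$, $\tau=1$, $B=\Id$, $\ell=1$, $N=0$.
\WHILE{$N<5(257k+\log\det B)$}
\STATE Let $w$ be the $\HH$-component of the center of $a_1,\dots,a_N$.
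\STATE $\hat x=(1-\tau)\bar x+\tau w$, \ $W=\min(B,\ell)$
\STATE Compute $(x^+,n)$ by Algorithm~\ref{a:in}.
\IF{$\Delta_\varphi(x^+,\hat x)>\frac12\norm{x^+-\hat x}_W^2+k^{-2}$}
\STATE \emph{Metric step:} $q=\varphi'(x^+)-\varphi'(\hat x)$, \ $v=q/\sqrt{\Pair q{x^+-\hat x}}$
\STATE If $\norm v^2>\ell/4$, set $\ell\leftarrow2\ell$. Otherwise set $B\leftarrow B+8vv^*$.
\ELSIF{$\tau<1$ and $\Psi(x^+)<\Psi(\bar x)-\tau^2$}
\STATE \emph{Serious step:} $\bar x\leftarrow x^+$, \ $\tau\leftarrow2\tau$
\ELSE
\STATE \emph{Null step:} $N\leftarrow N+1$, \ $a_N(x,\sigma)=\Pair n{w-x}+\tau\sigma_N$
\STATE If $\Psi(x^+)<\Psi(\bar x)$, set $\bar x\leftarrow x^+$.
\STATE $\tau\leftarrow\max(\tau/2,1/k)$
\ENDIF
\ENDWHILE
\RETURN $\bar x$
\end{algorithmic}
\end{algorithm}

The operator $B-\Id$ has finite rank, so $\det B$ is defined. The cuts are all positive for large $\sigma_1,\dots,\sigma_N$, so their center is defined too. Each iteration calls $\varphi$ twice.

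Algorithm~\ref{a:out} is written in normalized units. Given $x^0$, $R$ and $\eps$, a \emph{run with parameter $k$} applies it to
\begin{equation}\label{eq:scale}
\xi\mapsto\frac1{k\eps}\,\Psi\Big(x^0+\frac R{\sqrt k}\,\xi\Big),
\end{equation}
with the three summands rescaled in the same way, and maps the output back to the original variable.

\begin{remark}
Charging failed smoothness tests to a spectral quantity follows the ``smooth until proven guilty'' principle of \cite{KOS}; quasi-Newton metrics are learned from failed tests in \cite{JM}. Centers of localization sets were combined with accelerated methods in \cite{BL}. The doubling and halving of $\tau$ is inspired by \cite{CHJJS}, and the tolerance in the test by \cite{Nes15}. Giving each cut its own coordinate $\sigma_i$ is the device of \cite{FS} for nonseparable data. Here it lets us use cuts that may exclude the solution, at a bounded cost for each.
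\end{remark}

\subsection{Control of the metric and of the cuts}
The three lemmas below are stated in normalized units. The first describes the sliding step.

\begin{lemma}\label{l:in}
Algorithm~\ref{a:in} returns $x^+\in\dom g$, and there is an affine function $m\le\Psi$ with gradient $n$ such that
\begin{equation}\label{eq:in}
\Psi(x^+)-\Delta_\varphi(x^+,\hat x)+\tfrac12\norm{x^+-\hat x}_W^2\le m(\hat x)-\tfrac14\norm n_{W^{-1}}^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $S(x)=\varphi(\hat x)+\Pair{\varphi'(\hat x)}{x-\hat x}+\frac12\norm{x-\hat x}_W^2+\chi(x)$ and $P=S+g$. The left-hand side of \eqref{eq:in} is $P(x^+)$. The gradient of $S$ is $L$-Lipschitz, $p_j=\nabla S(y_j)$, and $s_j\in\partial g(z_j)$. Put
\[
A_j=\frac{j(j+1)}{4L},\qquad l_j(u)=S(y_j)+\Pair{p_j}{u-y_j}+g(z_j)+\Pair{s_j}{u-z_j}.
\]
Then $A_j=A_{j-1}+\alpha_j$, $\theta_j=\alpha_j/A_j$, $L\alpha_j^2\le A_j$ and $\alpha_j\nabla l_j=z_{j-1}-z_j$. The descent inequality for $S$ at $y_j$ and the convexity of $S$ and $g$ give, for every $u$,
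\begin{align*}
A_jP(x_j)-A_{j-1}P(x_{j-1})&\le\alpha_jl_j(z_j)+\tfrac12\norm{z_j-z_{j-1}}^2\\
&=\alpha_jl_j(u)+\tfrac12\norm{u-z_{j-1}}^2-\tfrac12\norm{u-z_j}^2,
\end{align*}
where the term with $A_0=0$ is absent. Define
\[
m(u)=\varphi(\hat x)+\Pair{\varphi'(\hat x)}{u-\hat x}+\sum_{j=1}^J\frac{\alpha_j}{A_J}\Big(\chi(y_j)+\Pair{\nabla\chi(y_j)}{u-y_j}+g(z_j)+\Pair{s_j}{u-z_j}\Big).
\]
Then $m\le\Psi$ and $\nabla m=n$. A convex quadratic lies above its tangents, so $\sum_j\alpha_jl_j(u)/A_J\le m(u)+\frac12\norm{u-\hat x}_W^2$. Summing over $j$ and using $A_J\ge1$ and $W\succeq\Id$, we get $P(x^+)\le m(u)+\norm{u-\hat x}_W^2$. Take $u=\hat x-\frac12W^{-1}n$.
\end{proof}

The second lemma is the only one that uses the curvature of $\varphi$.

\begin{lemma}\label{l:metric}
Suppose that $\Delta_\varphi(x',x)\le\frac12\norm{x'-x}_Q^2+k^{-2}$ for all $x,x'$, and that $\eta=\ld(32Q)$ is finite. Then Algorithm~\ref{a:out} makes at most $3\eta$ metric steps, and at all times
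\[
\log\det B\le2\eta,\qquad\ell\le\max(1,16\norm Q).
\]
\end{lemma}
\begin{proof}
Consider a metric step. Put $d=x^+-\hat x$ and $s=\Pair qd=\Delta_\varphi(x^+,\hat x)+\Delta_\varphi(\hat x,x^+)$. The test gives $d\ne0$, $s>\frac12\norm d_W^2$ and $s>\Delta_\varphi(\hat x,x^+)+k^{-2}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:vlow}
\norm v_{W^{-1}}^2\ge s/\norm d_W^2>\tfrac12 .
\end{equation}
For any $z$, bound $\varphi(\hat x+z)$ from below by the tangent at $x^+$, and from above by the assumption at $\hat x$. This gives
\[
\Pair qz-\tfrac12\norm z_Q^2\le\Delta_\varphi(\hat x,x^+)+k^{-2}<s .
\]
Optimizing over multiples of $z$, we find $\Pair vz^2\le2\norm{Q^{1/2}z}^2$. By the Riesz theorem,
\begin{equation}\label{eq:vup}
v=Q^{1/2}\zeta\quad\text{for some $\zeta$ with }\norm\zeta^2\le2 .
\end{equation}

Thus $\ell$ is doubled only when $\ell<4\norm v^2\le8\norm Q$. This proves the bound on $\ell$, and shows that there are at most $\log_+(16\norm Q)/\log2\le\eta/\log2$ doublings.

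If instead $B$ is updated, then $\norm v^2\le\ell/4$. Since $W^{-1}\preceq B^{-1}+\ell^{-1}\Id$, \eqref{eq:vlow} gives $\norm v_{B^{-1}}^2>\frac14$. So $\det B$ is multiplied by $1+8\norm v_{B^{-1}}^2>3$. After $t$ such updates, let $Z$ have columns $\zeta_1/2,\dots,\zeta_t/2$, taken from \eqref{eq:vup}. Lemma~\ref{l:spec}(iii) and Hadamard's inequality yield
\[
3^t\le\det B=\det\big(\Id+Z^*(32Q)Z\big)\le\ee^\eta\,(3/2)^t .
\]
Hence $t\le\eta/\log2$ and $\log\det B\le2\eta$. In total there are at most $2\eta/\log2\le3\eta$ metric steps.
\end{proof}

The third lemma provides the acceleration. For $\varphi$ it requires only convexity.

\begin{lemma}\label{l:null}
Let $u\in\dom g$. If $\Psi(\bar x)-\Psi(u)\ge4/k$ at the end of some iteration, then at that time
\[
N<5\big(256k+\norm u^2+\log\det B\big).
\]
\end{lemma}
\begin{proof}
Let $V$ be the value of the $N$ cuts. The center of $a_1,\dots,a_{i-1}$ lies in the span of their gradients, so its coordinate $\sigma_i$ is zero. Hence $a_i$ vanishes at this center, and Lemma~\ref{l:cut} gives
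\begin{equation}\label{eq:Vup}
V\le-N\log(9/8).
\end{equation}
We bound $V$ from below by constructing a feasible pair in \eqref{eq:V}.

\emph{The margin of a cut.} Let $\tau_i,w_i,n_i$ be the quantities that define $a_i$. Let $\gamma_i$ be the value of $\Psi(\bar x)-\Psi(u)$ just after the $i$-th null step. As $\Psi(\bar x)$ never increases, $\gamma_i\ge4/k$. Throughout, $B$ is the metric at the time considered in the statement, and $\nu_i=\norm{n_i}_{B^{-1}}$. Every earlier $W$ satisfies $W\preceq B$. At the $i$-th null step the condition for a metric step fails, and $k^{-2}\le\tau_i^2$, so Lemma~\ref{l:in} gives
\[
m(\hat x)\ge\Psi(x^+)+\tfrac14\nu_i^2-\tau_i^2 .
\]
On the other hand, $m$ is affine and $m\le\Psi$. With $\bar x$ the record before the step,
\[
m(\hat x)=(1-\tau_i)m(\bar x)+\tau_im(w_i)\le(1-\tau_i)\big(\Psi(x^+)+\tau_i^2\big)+\tau_i\big(\Psi(u)+\Pair{n_i}{w_i-u}\big),
\]
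because either $\tau_i=1$ or $\Psi(\bar x)\le\Psi(x^+)+\tau_i^2$. Since $\Psi(x^+)-\Psi(u)\ge\gamma_i$, we obtain
\begin{equation}\label{eq:margin}
\Pair{n_i}{w_i-u}\ge\gamma_i-2\tau_i+\frac{\nu_i^2}{4\tau_i}\ge\gamma_i-3\tau_i+\nu_i .
\end{equation}
Call the cut \emph{doubtful} if $\gamma_i<4\tau_i$. Set $\sigma_i=4$ for doubtful cuts and $\sigma_i=0$ otherwise. In both cases \eqref{eq:margin} gives
\begin{equation}\label{eq:feas}
a_i(u,\sigma)\ge\nu_i+\tau_i\ge\sqrt{\nu_i^2+\tau_i^2}.
\end{equation}

\emph{The number of doubtful cuts.} The parameter $\tau$ takes values in $\{1,\frac12,\dots,\frac1k\}$, and no cut made with $\tau=1/k$ is doubtful. Fix a level $t\ge2/k$. A null step at level $t$ sets $\tau$ to $t/2$. So between two null steps at level $t$ there is a serious step at level $t/2$, which lowers $\Psi(\bar x)$ by more than $t^2/4$. After the first doubtful cut at level $t$, the gap $\Psi(\bar x)-\Psi(u)$ is less than $4t$, and it stays positive. The number $p$ of doubtful cuts at this level therefore satisfies $(p-1)t^2/4<4t$. As $16/t$ is an integer, $p\le16/t$. Summing over the levels, there are at most $16k$ doubtful cuts, and $\norm\sigma^2\le256k$.

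\emph{Conclusion.} Let $E=E_0\times\RR^N$, where $E_0$ is spanned by $u$, the $n_i$ and the range of $B-\Id$. By \eqref{eq:feas}, the pair $c=(u,\sigma)$, $\Sigma=B^{-1}\oplus\Id$ is feasible in \eqref{eq:V}. Since $\Sigma\preceq\Id$,
\[
V\ge-\tfrac12\big(\log\det B+\norm u^2+256k\big).
\]
Compare with \eqref{eq:Vup} and use $2\log(9/8)>1/5$.
\end{proof}

\subsection{Speed of convergence}
We now return to the original units. We first bound the gap for $\Psi$, and then convert it into bounds on objective value and infeasibility, as is done in \cite{TFC,NFC}.

\begin{proposition}\label{p:run}
Consider a run with parameter $k$.
\begin{enumerate}
\item If it stops, then $\Psi(\bar x)\le\Psi(u)+4\eps$ for every $u$ with $\norm{u-x^0}\le R$.
\item Suppose that, for some $Q$,
\begin{equation}\label{eq:cond}
(\forall x,x'\in\HH)\quad\Delta_\varphi(x',x)\le\tfrac12\norm{x'-x}_Q^2+\frac\eps k,\qquad\text{and}\qquad\ld\Big(\frac{32R^2}{k^2\eps}\,Q\Big)\le k .
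\end{equation}
Then the run stops within $2600k$ iterations.
\item Under the first condition in \eqref{eq:cond} alone, the first $2600k$ iterations make
$\OO\big(k+R\sqrt{(\norm Q+L_\chi)/\eps}\big)$ calls to $g$ and $\chi$.
\end{enumerate}
\end{proposition}
\begin{proof}
The rescaling \eqref{eq:scale} maps the ball of radius $R$ around $x^0$ to the ball of radius $\sqrt k$ around $0$. It turns $\eps$ into $1/k$ and $\eps/k$ into $k^{-2}$, and it multiplies $Q$ and $L_\chi$ by $R^2/(k^2\eps)$.

(i) This follows from Lemma~\ref{l:null} and the stopping test.

(ii) By Lemma~\ref{l:metric}, there are at most $3k$ metric steps and $\log\det B\le2k$. So there are at most $5\cdot259k$ null steps. The parameter $\tau$ starts at $1$ and never exceeds $1$; a serious step doubles it, and a null step at most halves it. Hence there are no more serious steps than null steps, and the total is at most $2593k$.

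(iii) The bound on $\ell$ in Lemma~\ref{l:metric} uses only \eqref{eq:vup}, so it holds even if $\eta$ is infinite. It gives $J\le3+2(R/k)\sqrt{(16\norm Q+L_\chi)/\eps}$ at every iteration.
\end{proof}

\begin{theorem}\label{t:main}
Consider Problem~\ref{p1}, let $\Lambda$ satisfy \eqref{eq:Lambda}, and let $\eps,D>0$. Define $K_\eps$, $k_f$ and $k_M$ by \eqref{eq:K} and \eqref{eq:kf}. Put $\kappa=k_f$ for Variant A and $\kappa=\max(k_f,k_M)$ for Variant B. Then a run whose parameter is a power of two in $[8\kappa,16\kappa]$ stops after the following numbers of calls:
\begin{center}
\begin{tabular}{c|ccc}
&to $f$&to $h$ and $M$&to $g$\\\hline
Variant A&$\OO(k_f)$&$\OO(K_\eps)$&$\OO(K_\eps)$\\
Variant B&$\OO(k_f+k_M)$&$\OO(k_f+k_M)$&$\OO(K_\eps)$
\end{tabular}
\end{center}
Its output $\bar x$ has the following properties.
\begin{enumerate}
\item If $h=\iota_\KK(\cdot-c)$ and $\mathcal L$ has a saddle point $(x^\star,y^\star)$ with $\norm{y^\star}\le D$, then
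\[
-6\eps\le f(\bar x)+g(\bar x)-F^\star\le4\eps,\qquad\dist(M\bar x-c,\KK)\le6\eps/D .
\]
\item If $h$ is $D$-Lipschitz, then $f(\bar x)+g(\bar x)+h(M\bar x)-F^\star\le5\eps$.
\end{enumerate}
In particular, for every $k\ge1$, Variant B attains these bounds with $\OO(k)$ calls to $f$, $h$ and $M$ whenever
\[
\eps\ge\frac{R^2e_k(\Lambda)}{k^2}+\frac{RD\,e_k(M)}k .
\]
\end{theorem}
\begin{proof}
Let $k$ be the parameter of the run. The first condition in \eqref{eq:cond} holds with $Q=\Lambda$ for Variant A, and with $Q=\Lambda+(D^2/\eps)M^*M$ for Variant B. By \eqref{eq:kf} and Lemma~\ref{l:spec}(i),
\[
\ld\Big(\frac{R^2}{k_f^2\eps}\Lambda\Big)\le k_f,\qquad
\ld\Big(\frac{R^2D^2}{k_M^2\eps^2}M^*M\Big)=2\ld\Big(\frac{RD}{k_M\eps}(M^*M)^{1/2}\Big)\le2k_M .
\]
Since $32/k^2\le1/(2\kappa^2)$, Lemma~\ref{l:spec}(ii) gives $\ld(32R^2Q/(k^2\eps))\le3\kappa\le k$ for both variants. So Proposition~\ref{p:run}(ii) and (iii) apply. They give the table, because $\norm Q+L_\chi\le L_f+\norm M^2D^2/\eps$ and $\kappa\le K_\eps$.

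Since $h_\beta\le h$, Proposition~\ref{p:run}(i) with $u=x^\star$ gives $\Psi(\bar x)\le F^\star+4\eps$. Equivalently,
\begin{equation}\label{eq:gap}
(\forall y\in\GG)\quad\mathcal L(\bar x,y)\le F^\star+4\eps+\frac{\eps}{2D^2}\norm y^2 .
\end{equation}

(i) Here $\mathcal L(\bar x,y)=f(\bar x)+g(\bar x)+\omega(y)$, where $\omega(y)=\inf_{z\in\KK}\Pair{M\bar x-c-z}y$ is superadditive. Let $d=\dist(M\bar x-c,\KK)$. The choice $y=0$ in \eqref{eq:gap} gives the upper bound on the objective. If $d>0$, let $\nu$ be the unit vector pointing to $M\bar x-c$ from its projection onto $\KK$. Then $\omega(D\nu)=Dd$, and
\[
F^\star+Dd\le\mathcal L(\bar x,y^\star)+Dd\le\mathcal L(\bar x,y^\star+D\nu)\le F^\star+6\eps .
\]
Finally, $F^\star\le\mathcal L(\bar x,y^\star)\le f(\bar x)+g(\bar x)+Dd$, which gives the lower bound.

(ii) In \eqref{eq:gap}, take $y\in\partial h(M\bar x)$, whose norm is at most $D$.
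\end{proof}

\subsection{Restarting}
The choice of $k$ in Theorem~\ref{t:main} depends on the spectra. Restarting removes this dependence: perform runs with $k=1,2,4,\dots$, abandon a run that has not stopped after $2600k$ iterations, and return the output of the first run that stops.

\begin{proposition}\label{p:restart}
The restarted method satisfies the conclusions of Theorem~\ref{t:main} for every $\Lambda$ in \eqref{eq:Lambda}, with $K_\eps$ replaced by $K_\eps\log(2\kappa)$ in the table.
\end{proposition}
\begin{proof}
By Proposition~\ref{p:run}(i), any run that stops yields \eqref{eq:gap}. By Theorem~\ref{t:main}, some run with $k\le16\kappa$ stops. The iteration limits form a geometric sequence, and Proposition~\ref{p:run}(iii) applies to each of the $\OO(\log(2\kappa))$ runs.
\end{proof}

Restarted Variant B thus needs only $x^0$, $\eps$, $R$ and $D$. Variant A also uses $\norm M$.

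\begin{remark}
As with $\beta_0$ in \cite{NFC}, wrong guesses for the radii cost only constant factors. Suppose that \eqref{eq:cond} holds, that $R$ is arbitrary, and that the stopping test is dropped. Lemmas~\ref{l:metric} and~\ref{l:null} then give \eqref{eq:gap} after $\OO(k(1+\norm{x^0-x^\star}^2/R^2))$ iterations. The proof of \eqref{eq:gap} is valid for every $D>0$.
\end{remark}

\subsection{Optimality of the number of gradients}
The lower bound uses the nested boxes of Nemirovski and Yudin \cite{NY}, with side lengths fitted to $\Lambda$. They are smoothed by infimal convolution, as in \cite{GN}. No assumption on the dimension is needed.

\begin{theorem}\label{t:low}
Fix $\Lambda\succeq0$, $x^0\in\HH$, $R>0$ and $k\ge1$. Consider a deterministic method, which may know $\Lambda$, that makes $k$ calls to $f$ and returns a point $\bar x$. There is a convex $f$ satisfying \eqref{eq:Lambda}, with a minimizer within distance $R$ of $x^0$, such that
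\[
f(\bar x)-\min f\ge c_0\,\frac{R^2e_{9k}(\Lambda)}{k^2},\qquad c_0=\frac{\ee^{-9}}{640}.
\]
Consequently, already for $g=h=0$, a deterministic method that guarantees accuracy $5\eps$ with $k\ge1$ calls to $f$ must have $k\ge k_f/\lceil\sqrt{5/c_0}\,\rceil$.
\end{theorem}
\begin{proof}
Assume that $x^0=0$ and $\Lambda\ne0$. Put $m=k+1$ and regard $\bar x$ as query number $m$. Fix $n\le k$ with $\lambda_n(\Lambda)>0$. Choose orthonormal vectors $v_1,\dots,v_n$ such that $\Pair{\Lambda v_i}{v_j}=0$ for $i\ne j$ and $\mu_j:=\norm{v_j}_\Lambda^2\ge\lambda_j(\Lambda)/2$. Define
\[
Tx=\big(\Pair{\Lambda v_j}x/\sqrt{\mu_j}\big)_{j\le n}\in\RR^n .
\]
Bessel's inequality gives $\norm{Tx}\le\norm x_\Lambda$. For any convex $\psi\colon\RR^n\to\RR$, the Moreau envelope of $\psi$ has a $1$-Lipschitz gradient. Hence
\begin{equation}\label{eq:hard}
f(x)=\min_{\xi\in\RR^n}\big\{\psi(\xi)+\tfrac12\norm{\xi-Tx}^2\big\}
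\end{equation}
is convex and satisfies \eqref{eq:Lambda}. Its value and gradient at $x$ are determined by $\prox_\psi(Tx)$ and the value of $\psi$ there. We build $\psi$ while answering the queries.

\emph{Construction.} Set
\[
\rho_j=R\sqrt{\frac{\mu_j}{2n}},\qquad\delta_0=8^{-m/n}(\rho_1\cdots\rho_n)^{1/n},\qquad I_l=\{j:8^l\delta_0\le\rho_j\}\quad(l=0,1,\dots).
\]
Then $\sum_l|I_l|\ge\sum_j\log_8(\rho_j/\delta_0)=m$. We go through the nonempty sets $I_l$ in decreasing order of $l$. Stage $l$ starts with the set $I=I_l$ of pending indices and removes one index per query. We also maintain a point $c\in\RR^n$, initially $0$.

Suppose that query number $t$, at the point $x_t$, falls in stage $l$. Put $\delta=8^l\delta_0$, $s=\delta/(20m)$ and $r_t=\delta/4+5st\le\delta/2$. With the current $c$ and $I$, define
\[
N_t(\xi)=\max_{j\le n}\big(|\xi_j-c_j|+\delta\,\mathbf 1_{j\in I}\big)\ge\delta,\qquad\Theta_t=s\,(N_t-r_t-5s).
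\]
Write $\psi^{t}=\max(0,\psi_1,\dots,\psi_t)$ for the maximum of the first $t$ pieces. Let $p$ be the proximal point of $\max(\psi^{t-1},\Theta_t)$ at $Tx_t$. Choose $j\in I$ maximizing $|p_j-c_j|$, move $c_j$ by $\delta$ away from $p_j$, and remove $j$ from $I$. With the new $c$ and $I$, set
\[
\psi_t(\xi)=s\Big(\max_{j\notin I}|\xi_j-c_j|-r_t\Big).
\]
Answer the query according to \eqref{eq:hard} with $\psi^t$ in place of $\psi$. The final function is $\psi=\psi^m$.

\emph{Consistency.} We have $\psi_t\le\Theta_t+5s^2$, with equality at $p$. Let $p'$ be the proximal point of $\max(\psi^t,\Theta_t)$ at $Tx_t$. This function exceeds $\max(\psi^{t-1},\Theta_t)$ by an amount in $[0,5s^2]$. Adding the strong convexity inequalities of the two proximal problems therefore gives $\norm{p-p'}^2\le5s^2$. As $\psi_t$ and $\Theta_t$ are $s$-Lipschitz,
\begin{equation}\label{eq:strict}
\psi_t(p')-\Theta_t(p')\ge(5-2\sqrt5)s^2>0 .
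\end{equation}
So all convex functions between $\psi^t$ and $\max(\psi^t,\Theta_t)$ coincide near $p'$. They all have the proximal point $p'$ at $Tx_t$, and the same value there.

It remains to check that $\psi$ is such a function, that is, $\psi_{t'}\le\Theta_t$ for $t<t'\le m$. If $t'$ lies in the same stage, then $\psi_{t'}\le s(N_t-r_{t'})\le\Theta_t$. Later stages move each coordinate of $c$ by at most $\delta/7$ in total, and their slopes are at most $s/8$. For $t'$ in such a stage,
\[
\psi_{t'}\le\frac s8\Big(N_t+\frac\delta7\Big)\le s\Big(N_t-\frac\delta2\Big)\le\Theta_t,
\]
since $N_t\ge\delta$ and $r_t+5s\le\delta/2$ for $t<m$. Thus all the answers are those of the final $f$.

\emph{The error.} Let $c^\star$ be the final value of $c$. The coordinates that appear in $\psi_t$ move by at most $\delta/7<r_t$ after step $t$. So $\psi_t(c^\star)<0$ for all $t$, and $\psi(c^\star)=0=\min\psi$. Moreover, $|c_j^\star|\le\frac87\rho_j$. The point $x^\star=\sum_jc^\star_jv_j/\sqrt{\mu_j}$ therefore satisfies $Tx^\star=c^\star$, $\norm{x^\star}\le R$ and $f(x^\star)=0=\min f$. At the last query, \eqref{eq:strict} gives
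\[
f(\bar x)\ge\Theta_m(p')\ge\frac{s\delta}4\ge\frac{\delta_0^2}{80m}
\ge\frac{R^2}{640k^2}\,\ee^{-9k/n}\big(\lambda_1(\Lambda)\cdots\lambda_n(\Lambda)\big)^{1/n},
\]
where we used $m\le2k$, $n\le k$ and $64^2\le\ee^9$. Now choose the best $n\le k$. In the supremum that defines $e_{9k}(\Lambda)$, each term with $n>k$ is at most $\ee^9$ times the term with $n=k$. This proves the first claim.

For the second, put $k'=\lceil\sqrt{5/c_0}\,\rceil k\ge9k$. If accuracy $5\eps$ is guaranteed, the first claim gives $R^2e_{k'}(\Lambda)/k'^2\le\eps$. Hence $k'\ge k_f$.
\end{proof}

\section{Examples}\label{s:ex}
We evaluate the bounds on some model problems. No numerical experiments are reported.

\subsection{Sparse and TV regularized regression}
Let $f(x)=\frac1m\sum_{i=1}^m\phi_i(\Pair{b_i}x)$, where each $\phi_i$ is convex with a $1$-Lipschitz derivative and $\norm{b_i}\le1$. Least squares and logistic regression have this form. Let $g$ be an $\ell_1$ penalty and $h\circ M$ a total variation penalty, as in \cite{NFC}. Then \eqref{eq:Lambda} holds with $\Lambda=\frac1m\sum_ib_ib_i^*$ and $L_f=1$, and $\tr\Lambda\le1$. Since $\log_+t\le t$, Lemma~\ref{l:spec}(i) gives $e_k(\Lambda)\le\tr\Lambda/k$. Variant A thus uses
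\[
\OO\big(1+(R^2/\eps)^{1/3}\big)
\]
values and gradients of $f$, whatever $m$ and the dimension, and without access to the vectors $b_i$. The bound of \cite{LO} for this class has exponent $1/2$.

\subsection{Kernel models}
Suppose that $\lambda_j(Q)\le Cj^{-a}$ with $a>0$. Comparing the sum with an integral gives $\ld(Q/t)\le a(C/t)^{1/a}$, and hence $e_k(Q)\le C(a/k)^a$. In the kernel regression problem of \cite{NFC}, both $\Lambda$ and $M$ are multiples of the kernel matrix. If its eigenvalues obey such a bound, Variant B replaces the classical terms $k^{-2}$ and $k^{-1}$ by $k^{-2-a}$ and $k^{-1-a}$, where $k$ counts the products with the kernel matrix.

\subsection{A data term with hidden kinks}
The tolerance in \eqref{eq:cond} allows nonsmooth data terms. Let $f=f_0+f_1\circ A$, where $f_0$ is convex with an $L_0$-Lipschitz gradient, $f_1$ is convex and $G$-Lipschitz, and $A$ has rank $r$. Suppose that only values and subgradients of the sum $f$ are available. With $d=x'-x$,
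\[
\Delta_f(x',x)\le\frac{L_0}2\norm d^2+2G\norm{Ad}\le\frac12\norm d_Q^2+\frac\eps k,\qquad Q=L_0\Id+\frac{2kG^2}\eps A^*A .
\]
By Lemma~\ref{l:spec}(ii), condition \eqref{eq:cond} holds once $k\ge8R\sqrt{L_0/\eps}$ and $k\ge r\log_+(128G^2\norm A^2R^2/\eps^2)$. Restarted Variant A therefore yields \eqref{eq:gap}, and with it conclusions (i) and (ii) of Theorem~\ref{t:main}, after
\[
\OO\Big(1+R\sqrt{L_0/\eps}+r\log\big(2+G\norm AR/\eps\big)\Big)
\]
calls to $f$. The accelerated cost and the cutting-plane cost are added, and the nonsmooth directions need not be known.

\section{Conclusion}
For every curvature bound $\Lambda$, the number of calls to $f$ that a deterministic method needs for Problem~\ref{p1} is $k_f$, up to an absolute factor. This number is attained without access to $\Lambda$. The other oracle counts keep their classical order, up to a logarithmic factor when $k_f$ is not known in advance. We have not shown that these other counts are optimal for each pair $(\Lambda,M)$. It also remains open whether the centers \eqref{eq:V} can be replaced by updates as cheap as those of a splitting method.

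\begin{thebibliography}{99}
\bibitem{Xu} Y. Xu. First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems. arXiv:2010.02282, 2020.
\end{thebibliography}

\end{document}
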